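\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TR}{\mathrm{TR}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{A Bulow--Klemperer Theorem for Trade with a Broker}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much competition a profit-seeking broker needs in order to do without distributional knowledge. The buyers' values are i.i.d., the sellers' costs are i.i.d., both distributions are regular, and the first stochastically dominates the second. The broker can carry out at most $k$ trades.

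We show that with $2k+1$ additional buyers and $2k+1$ additional sellers, a prior-free trade-reduction auction earns at least the optimal profit of the original market, whatever its size. This number is exact. With $2k$ additional traders on each side, every prior-independent truthful mechanism limited to $k$ trades falls short in some market, even if the two distributions coincide and the mechanism sees any fixed number of samples per trader.

In bilateral trade, two additional buyer--seller pairs suffice, and with one additional pair the auction's worst-case ratio is exactly $7/24$. This determines how far the profit guarantees of the single-sample mechanisms of Hajiaghayi, Peng, and Shin~\cite{HPS} can be improved. On regular instances, their worst-case ratios to the optimal profit are exactly $7/96$ under stochastic dominance and $7/48$ for identical distributions. The previous guarantees were $1/180$ and $2/55$, and required monotone hazard rates.
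\end{abstract}

\section{Introduction}

A broker buys an item from a seller, resells it to a buyer, and keeps the difference. Myerson and Satterthwaite~\cite{MS} found the mechanism that maximizes her expected profit. Running it requires knowing the valuation distributions of both traders.

Hajiaghayi, Peng, and Shin~\cite{HPS} recently studied a broker who holds one sample from each distribution and posts the samples as prices. If the buyer's distribution $F$ stochastically dominates the seller's distribution $G$ and both have monotone hazard rates (MHR), they show that she earns at least $1/180$ of the optimal profit. If moreover $F=G$, sorting the two prices gives $2/55$. They give no upper bounds for profit, and they ask what happens beyond these assumptions.

Their analysis starts from the formula $\frac14\int G^2(1-F)^2$ for the broker's profit. This is one quarter of the profit of an auction with two buyers and two sellers, in which the better trader on each side trades at the bid of the runner-up. Their question is therefore the first case of a broader one:
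\begin{quote}
\emph{How many additional traders does an uninformed broker need in order to earn as much as a fully informed one?}
\end{quote}
For an auctioneer who already owns $k$ units, the theorem of Bulow and Klemperer~\cite{BK} says that $k$ additional buyers suffice. A broker must also acquire the units, and an additional buyer and seller who are made to trade lose her money.

We answer the question for regular distributions with $F$ stochastically dominating $G$. Just as the supply is held fixed in~\cite{BK}, the broker is limited to $k$ trades both before and after recruiting. Table~\ref{tab:results} summarizes the results.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Recruits per side, for markets of every size & Sufficient & Insufficient for any mechanism\\
\hline
Broker limited to $k$ trades & $2k+1$ & $2k$\\
\hline
\end{tabular}

\medskip
\begin{tabular}{|l|c|c|}
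\hline
Ratio to the optimal bilateral profit & \cite{HPS} (MHR) & This paper (regular)\\
\hline
Single-sample mechanism & $\ge 1/180$ & exactly $7/96$\\
Sorted single-sample mechanism, $F=G$ & $\ge 2/55$ & exactly $7/48$\\
Trade reduction, one additional pair & --- & exactly $7/24$\\
Trade reduction, two additional pairs & --- & $\ge 1$\\
\hline
\end{tabular}
\caption{Results for the broker's profit, when $F$ and $G$ are regular and $F$ stochastically dominates $G$. The MHR bounds of~\cite{HPS} also hold against the first-best gains-from-trade. No constant is possible against that benchmark on regular instances.}
\label{tab:results}
\end{table}

Our main result is that exactly $2k+1$ recruits per side are needed to cover markets of every size. More generally, $A$ additional buyers and $B$ additional sellers suffice if
\[
\frac kA+\frac kB+\frac1{\min(A,B)}\le 1
\]
(Theorem~\ref{thm:bk}). If $k/A+k/B\ge1$, they do not suffice for any truthful mechanism in a market with $k$ sellers and many buyers (Theorem~\ref{thm:impossible}). The impossibility covers randomized and Bayesian incentive-compatible mechanisms with any fixed number of samples per trader. In particular, no fixed number of additional buyers can make up for recruiting at most $k$ sellers.

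We then turn to bilateral trade, where a finer analysis shows that two additional pairs are enough (Theorem~\ref{thm:three}). With one additional pair, the auction's ratio is exactly $7/24$ (Theorems~\ref{thm:two} and~\ref{thm:two-ub}), which gives the exact single-sample constants. We also record a short example showing that the efficiency guarantees of~\cite{HPS} under stochastic dominance cannot be improved for their mechanism (Proposition~\ref{prop:eff}).

Section~\ref{sec:rel} discusses earlier work, Section~\ref{sec:model} sets up the model, and Section~\ref{sec:main} contains the results. Some computations are placed in the appendices.

\section{Related Work}\label{sec:rel}

The link between additional bidders and single-sample pricing in one-sided markets is due to Dhangwatnotai, Roughgarden, and Yan~\cite{DRY}. Babaioff, Goldner, and Gonczarowski~\cite{BGG} brought both ideas to two-sided markets, with gains-from-trade as the objective. They identified stochastic dominance as the counterpart of the ``serious bidders'' assumption of~\cite{BK}, and showed that under it enough recruits on one side match the first best. Cai, Liaw, Mehta, and Zhao~\cite{CLMZ} showed that a constant number of recruits on both sides suffices. These results concern efficiency and give no guarantee on the broker's profit.

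For profit without a prior, Deshmukh et al.~\cite{DGHK} give double auctions that are constant-competitive with a prior-free benchmark. Baliga and Vohra~\cite{BV} and Loertscher and Marx~\cite{LM} approach the optimal profit as the market grows. Other work studies simple fees for an informed broker~\cite{NYK}, the efficiency that such a broker induces~\cite{HHPS}, and learning posted prices over many rounds~\cite{BDFL}. We are not aware of an earlier Bulow--Klemperer theorem for a broker's profit.

Several of our tools are borrowed. Theorem~\ref{thm:bk} follows the plan of the proof of the Bulow--Klemperer theorem by Kirkegaard~\cite{Kir}, which compares against a mechanism that must always sell. The new step is to fill the unused capacity at no expected loss. Lemma~\ref{lem:K}(i) is the triangle bound of~\cite{DRY}, and triangular revenue curves are a standard family of extremal instances~\cite{AHNPY}. Appendix~\ref{app:order} uses a crossing argument in the style of Karlin and Novikoff~\cite{KN}. Lower bounds from two indistinguishable distributions are familiar from sample-based pricing~\cite{HMR}.

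\section{Model}\label{sec:model}

\paragraph{Trade with a broker}
There are $n$ unit-demand buyers with values drawn from $F$ and $m$ unit-supply sellers with costs drawn from $G$. All draws are independent, and all units are identical. As in~\cite{HPS}, the distributions are bounded and absolutely continuous. A mechanism of \emph{capacity} $k$ selects equally many buyers and sellers to trade, at most $k$ of each, and sets payments. Its profit is the expected amount collected from buyers minus the expected amount paid to sellers. Bilateral trade is the case $n=m=k=1$. Shifting all valuations and prices by a constant leaves profits unchanged, so we allow negative valuations when convenient.

\paragraph{Desiderata}
A mechanism is Bayes-Nash incentive compatible (BNIC) if truthful reporting is an equilibrium, and dominant-strategy incentive compatible (DSIC) if it is always a best response. It is individually rational (IR) if every type of every trader has nonnegative expected utility.\footnote{This is the interim notion under which the optimal profit of~\cite{MS} is derived. The definition displayed in~\cite{HPS} is ex ante, and would let an informed broker collect the entire first-best gains-from-trade through entry fees.} A mechanism may use random coins, as well as samples that are independent of the traders' valuations.

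\paragraph{Distribution types}
Write $v(t)=F^{-1}(1-t)$ and $c(b)=G^{-1}(b)$ for quantiles $t,b\in[0,1]$, and let
\[
R(t)=t\,v(t),\qquad C(b)=b\,c(b).
\]
The instance is \emph{regular} if $R$ is concave and $C$ is convex. Equivalently, the virtual value $\varphi=R'$ is nonincreasing in $t$ and the virtual cost $\psi=C'$ is nondecreasing in $b$. At a valuation $x$, these equal $x-(1-F(x))/F'(x)$ and $x+G(x)/G'(x)$. Thus $\varphi\le v$ and $\psi\ge c$, and MHR instances are regular. We also regard $\varphi$ and $\psi$ as random variables, by drawing the quantile uniformly. A distribution is \emph{doubly regular} if it is regular in both roles. We say that $F$ \emph{stochastically dominates} $G$ if $F(x)\le G(x)$ for all $x$.

Negating all valuations and exchanging buyers with sellers preserves regularity, stochastic dominance, and profits. We call this operation \emph{reflection}.

\paragraph{Metrics and benchmarks}
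Order the values as $v_{(1)}\ge v_{(2)}\ge\cdots$ and the costs as $c_{(1)}\le c_{(2)}\le\cdots$, and let $\varphi_{(i)}$ and $\psi_{(i)}$ be the corresponding virtual values and costs. The \emph{virtual surplus} of an allocation is the sum of $\varphi$ over the trading buyers minus the sum of $\psi$ over the trading sellers. Our benchmark $\OPT_k(n,m)$ is the largest profit of a BNIC and IR mechanism of capacity $k$ that knows $F$ and $G$. We abbreviate $\OPT=\OPT_1(1,1)$ and $z^+=\max(z,0)$.

\begin{fact}[\cite{Mye,MS}; see also~\cite{BV}]\label{fact:ms}
The profit of a BNIC and IR mechanism is at most its expected virtual surplus. On regular instances, the optimal profit is the expected maximum virtual surplus:
\[
\OPT_k(n,m)=\E\sum_{i=1}^{\min(k,n,m)}\bigl(\varphi_{(i)}-\psi_{(i)}\bigr)^+.
\]
\end{fact}

\section{Main Results}\label{sec:main}

We use the following version of the trade reduction of McAfee~\cite{McA}, for $N>k$ buyers and $M>k$ sellers. If $v_{(k+1)}\ge c_{(k+1)}$, the $k$ highest buyers buy at price $v_{(k+1)}$ and the $k$ lowest sellers sell at price $c_{(k+1)}$. Otherwise nobody trades. Each trader faces an offer that is determined by the other bids, so the auction is DSIC and ex-post IR. It never loses money, and its profit is
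\[
\TR_k(N,M)=k\,\E\bigl(v_{(k+1)}-c_{(k+1)}\bigr)^+.
\]
Since $(y-z)^+=\int\one\{z\le x<y\}\,dx$, we have in particular
\begin{equation}\label{eq:tr}
\TR_1(2,2)=\int G^2(1-F)^2\,dx,\qquad \TR_1(3,3)=\int h(G)\,h(1-F)\,dx,
\end{equation}
where $h(t)=3t^2-2t^3$ is the probability of at least two successes in three trials of probability $t$.

The \emph{single-sample mechanism} of~\cite{HPS} draws $p\sim F$ and $q\sim G$ and, if $p\ge q$, offers $p$ to the buyer and $q$ to the seller. When $F=G$, its \emph{sorted} version offers $\max(p,q)$ and $\min(p,q)$. Their profit formula can be restated as follows.

\begin{lemma}\label{lem:sample}
The single-sample mechanism earns $\frac14\TR_1(2,2)$. If $F=G$, the sorted version earns $\frac12\TR_1(2,2)$.
\end{lemma}
\begin{proof}
Regard $p$ as a second buyer and $q$ as a second seller. Given the two unordered pairs of valuations, the event $p=v_{(2)}$, $q=c_{(2)}$ has probability $1/4$. The profit is $(v_{(2)}-c_{(2)})^+$ on this event and zero otherwise. If $F=G$, the samples are exchangeable, so sorting them doubles the profit.
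\end{proof}

We also need the standard identity for an auction that is forced to trade.

\begin{lemma}\label{lem:forced}
With $N$ buyers, $M$ sellers, and $0\le j<\min(N,M)$,
\[
\E\sum_{i=1}^j\bigl(\varphi_{(i)}-\psi_{(i)}\bigr)=j\,\E\bigl[v_{(j+1)}-c_{(j+1)}\bigr].
\]
\end{lemma}
\begin{proof}
Condition on the quantile $t$ of the $(j+1)$st buyer. The quantiles of the $j$ higher buyers are distributed as independent uniform draws from $[0,t]$. Each such draw has expected virtual value $R(t)/t=v(t)$. The same argument applies to the sellers.
\end{proof}

\subsection{General Markets}

The reason for the number $2k+1$ is that the $(k+1)$st highest and the $(k+1)$st lowest of $2k+1$ draws are both the median.

\begin{lemma}\label{lem:order}
Suppose the instance is regular and $F$ stochastically dominates $G$. Let $A$ and $B$ be positive integers with
\begin{equation}\label{eq:suff}
\frac kA+\frac kB+\frac1{\min(A,B)}\le1.
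\end{equation}
Then $\E[v_{(k+1)}]\ge\E[c_{(k+1)}]$ in a market with $A$ buyers and $B$ sellers.
\end{lemma}
\begin{proof}
Suppose $A,B\ge2k+1$. Keeping only the first $2k+1$ traders on each side can only lower $v_{(k+1)}$ and raise $c_{(k+1)}$. The two are then the medians of $2k+1$ draws from $F$ and from $G$, and stochastic dominance gives the claim. The case $\min(A,B)\le2k$ uses regularity and is proved in Appendix~\ref{app:order}.
\end{proof}

\begin{theorem}\label{thm:bk}
Suppose the instance is regular and $F$ stochastically dominates $G$. For all $k,n,m\ge1$ and all $A,B$ satisfying~\eqref{eq:suff}, and in particular for $A=B=2k+1$,
\[
\TR_k(n+A,m+B)\ge\OPT_k(n,m).
\]
\end{theorem}
\begin{proof}
Dropping the positive part and applying Lemma~\ref{lem:forced} in the enlarged market gives
\[
\TR_k(n+A,m+B)\ge\E\sum_{i=1}^k\bigl(\varphi_{(i)}-\psi_{(i)}\bigr).
\]
By regularity, this sum is the largest virtual surplus of any allocation with exactly $k$ trades. It therefore suffices to find such an allocation with expected virtual surplus at least $\OPT_k(n,m)$.

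First make the trades that maximize the virtual surplus of the original market. By Fact~\ref{fact:ms}, they contribute $\OPT_k(n,m)$ in expectation. If $j$ units of capacity remain, let the $j$ highest recruited buyers trade with the $j$ lowest recruited sellers. This is possible because~\eqref{eq:suff} implies $A,B>k$. The number $j$ is independent of the recruits. Using primes for order statistics among the recruits, their expected contribution given $j$ is
\[
j\,\E\bigl[v'_{(j+1)}-c'_{(j+1)}\bigr]\ge j\,\E\bigl[v'_{(k+1)}-c'_{(k+1)}\bigr]\ge0
\]
by Lemmas~\ref{lem:forced} and~\ref{lem:order}.
\end{proof}

For the converse, we use a distribution with an equal-revenue tail on each side.

\begin{definition}\label{def:D}
Let $\alpha,\beta>0$ with $\alpha+\beta=1$, and put
\[
Y(x)=\begin{cases}(1+x/\alpha)^2&\text{if }x\ge0,\\ (1-x/\beta)^2&\text{if }x\le0.\end{cases}
\]
Let $D$ be the distribution with density $1/Y$. For $0<\eps<\min(\alpha,\beta)/2$, let $D_\eps$ be $D$ conditioned on the interval $[\beta-\beta^2/\eps,\ \alpha^2/\eps-\alpha]$. This removes mass $\eps$ from each tail.
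\end{definition}

Define $\xi(x)=\eps Y(x)\one\{x\ge0\}$ and $\zeta(x)=\eps Y(x)\one\{x\le0\}$. The following properties are verified in Appendix~\ref{app:D}.

\begin{lemma}\label{lem:D}
The distribution $D_\eps$ is doubly regular. If $F=G=D_\eps$, then:
\begin{enumerate}
\item[(i)] At every valuation $x$, we have $\varphi\le\xi-\alpha+\eps$ and $-\psi\le\zeta-\beta+\eps-\one\{x\ge\alpha\}$. Also, $\varphi^+=(\xi-\alpha)^+$.
\item[(ii)] $\E\xi=(\alpha^2-\eps\alpha)/(1-2\eps)$ and $\E\zeta=(\beta^2-\eps\beta)/(1-2\eps)$.
\item[(iii)] $\Pr[\psi>y]\le2/\sqrt y$ for $y>0$. For $1\le y\le(\alpha/\eps)^2$,
\[
\Pr[x\ge0,\ Y(x)\ge y]=\frac{\alpha/\sqrt y-\eps}{1-2\eps}.
\]
\item[(iv)] For fixed $k,n,m\ge1$, we have $\liminf_{\eps\to0}\OPT_k(n,m)\ge n\alpha^2+m\beta^2$.
\end{enumerate}
\end{lemma}

Among $n$ buyers, the highest virtual values are typically of order $\eps n^2$ when $n^{-2}\ll\eps\ll n^{-1}$. In this range a nearly optimal broker must almost always trade at full capacity. Yet $O(n)$ draws cannot distinguish such an $\eps$ from a far smaller one, for which trading at full capacity is costly. This leads to an impossibility for all mechanisms.

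\begin{theorem}\label{thm:impossible}
Fix integers $k\ge1$ and $s,A,B\ge0$ with $AB\le k(A+B)$, for example $A=B=2k$. For every sufficiently large $n$, there are two instances, each with $F=G$ doubly regular, with the following property. Consider any mechanism of capacity $k$ for $n+A$ buyers and $k+B$ sellers that sees $s$ samples per trader and is BNIC and IR on both instances. On at least one of them, its profit is strictly less than $\OPT_k(n,k)$.
\end{theorem}
\begin{proof}
Choose $\alpha\in(0,1)$ and $\beta=1-\alpha$ with
\begin{equation}\label{eq:alpha}
A\alpha^2+B\beta^2\le k.
\end{equation}
If $A,B>0$, then $\alpha=B/(A+B)$ makes the left side equal to $AB/(A+B)$. If $A=0$ or $B=0$, take $\alpha$ close to $1$ or to $0$, respectively. Let $N=n+A$ and $M=k+B$. Asymptotic notation refers to $n\to\infty$ and is uniform over mechanisms.

The first instance is $D_{\eps_1}$ with $\eps_1=n^{-5/4}$. Suppose that a mechanism earns at least $\OPT_k(n,k)$ on it.

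\paragraph{Step 1: on the first instance, the recruits add little to the optimum.}
Let $W_n$ be the expected sum of the $k$ largest values of $\xi$ among $n$ buyers. Then $W_n\le n\E\xi=O(n)$ and $W_N\le W_n+A\E\xi$. By Lemma~\ref{lem:D}(i), the virtual surplus of a trade is at most the buyer's $\xi$ plus the seller's $\zeta$. Hence
\[
\OPT_k(N,M)\le W_N+M\E\zeta\le W_n+O(1).
\]
In the original market, pair the $i$th highest buyer with seller $i$, whose virtual cost $\psi_i$ is independent of the buyers. We have
\[
(\varphi_{(i)}-\psi_i)^+\ge\varphi_{(i)}^+-\min\bigl(\varphi_{(i)}^+,\psi_i^+\bigr).
\]
Lemma~\ref{lem:D}(iii) gives $\E\min(z,\psi_i^+)\le4\sqrt z$ for $z\ge0$. Using $\xi-1\le\varphi^+\le\xi$ and Jensen's inequality, we get $\OPT_k(n,k)\ge W_n-k-4k\sqrt{W_n}$. Therefore
\begin{equation}\label{eq:gap}
\OPT_k(N,M)-\OPT_k(n,k)=O(\sqrt n).
\end{equation}

\paragraph{Step 2: the mechanism almost always makes $k$ trades.}
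Let $\mathcal E$ be the event that it makes fewer than $k$ trades, and let $Z=(\varphi_{(k)}-\psi_{(k)})^+$ in the enlarged market. On $\mathcal E$, the virtual surplus is at least $Z$ below its maximum. By Fact~\ref{fact:ms} and~\eqref{eq:gap},
\[
\E[Z\,\one_{\mathcal E}]=O(\sqrt n).
\]
By Lemma~\ref{lem:D}(iii) with $y=n^{15/8}$, each buyer has $\xi\ge n^{5/8}$ with probability $\Theta(n^{-15/16})$. So with probability $1-o(1)$, at least $k$ buyers have $\varphi\ge n^{5/8}-1$. Also with probability $1-o(1)$, all $M$ sellers have $\psi\le\sqrt n$. Thus $Z\ge n^{5/8}/2$ with probability $1-o(1)$, and $\Pr[\mathcal E]=o(1)$.

Now let $\eps<\eps_1$. The distribution $D_{\eps_1}$ is $D_\eps$ conditioned on an event of probability at least $1-2\eps_1$. The mechanism sees $(s+1)(N+M)=O(n)$ independent draws, so its inputs under the two distributions are at total variation distance $O(n\eps_1)=o(1)$. Hence there is a sequence $\delta_n\to0$, not depending on the mechanism, such that $\Pr[\mathcal E]\le\delta_n$ under every $D_\eps$ with $\eps<\eps_1$.

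\paragraph{Step 3: on the second instance, these trades cost too much.}
Under $D_\eps$, all sellers have cost at least $\alpha$ with probability
\[
\pi_\eps=\left(\frac{\alpha/2-\eps}{1-2\eps}\right)^M.
\]
By Lemma~\ref{lem:D}(i), the expected virtual surplus of the mechanism is at most
\begin{equation}\label{eq:second}
N\E\xi+M\E\zeta-(1-2\eps)\,k\,(1-\delta_n)-(\pi_\eps-\delta_n).
\end{equation}
Fix $n$ large enough that $(k+1)\delta_n<(\alpha/2)^M$. As $\eps\to0$, the bound~\eqref{eq:second} tends to
\[
N\alpha^2+M\beta^2-k-(\alpha/2)^M+(k+1)\delta_n<n\alpha^2+k\beta^2,
\]
where we used~\eqref{eq:alpha}. By Lemma~\ref{lem:D}(iv), there is $\eps_2<\eps_1$, not depending on the mechanism, for which~\eqref{eq:second} is less than $\OPT_k(n,k)$. Take $D_{\eps_2}$ as the second instance and apply Fact~\ref{fact:ms}.
\end{proof}

For $A=B$, the two theorems match exactly. For unequal recruitment, they match up to two traders. To see this, suppose $A\le B$ and $k/A+k/B<1$. If $A\ge2k+1$, then~\eqref{eq:suff} already holds. Otherwise $B\ge2k+1$ and $(k+1)/(A+2)\le k/A$, so~\eqref{eq:suff} holds once $A$ is replaced by $\min(A+2,2k+1)$.

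\subsection{Bilateral Trade}

Theorem~\ref{thm:bk} asks for three additional pairs when $k=1$. We now show that two suffice if the original market has one buyer and one seller, and we determine what one pair achieves.

By stochastic dominance, we may shift the valuations so that
\begin{equation}\label{eq:origin}
F(0)\le\tfrac12\le G(0).
\end{equation}
Split the integral $\OPT=\int\Pr[\psi\le x]\Pr[\varphi>x]\,dx$ and the integrals in~\eqref{eq:tr} at zero. Reflection preserves~\eqref{eq:origin} and exchanges the two halves. It therefore suffices to compare the integrals over $x\ge0$, for every instance satisfying~\eqref{eq:origin}.

Let
\[
\rho(x)=\E(\varphi-x)^+=\max_{t}\ t\,(v(t)-x)
\]
be the monopoly profit of a seller with cost $x$. The upper half of the benchmark is
\[
\OPT_+=\int_0^\infty\Pr[\psi\le x]\Pr[\varphi>x]\,dx=\E(\varphi-\psi^+)^+=\E\,\rho(\psi^+).
\]
We will also use the intercept $w(t)=R(t)-t\varphi(t)$ of the tangent to $R$ at $t$, taking right derivatives throughout. It is nonnegative and nondecreasing, it tends to $0$ as $t\to0$, and $-v'(t)=w(t)/t^2$.

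\begin{theorem}\label{thm:three}
Suppose the instance is regular and $F$ stochastically dominates $G$. Then $\TR_1(3,3)\ge\OPT$.
\end{theorem}
\begin{proof}
For $0\le x\le v(1/2)$, both $G(x)$ and $1-F(x)$ are at least $1/2$. Since $h(y)\ge y$ on $[1/2,1]$,
\[
h(G(x))\,h(1-F(x))\ge G(x)(1-F(x))\ge\Pr[\psi\le x]\Pr[\varphi>x].
\]
It remains to treat $x\ge v(1/2)$, so we may shift again and assume $v(1/2)=0$.

Write $w(t)=\mu((0,t])$ for a finite measure $\mu$ on $(0,1/2]$. Let $\gamma(t)=G(v(t))$, which lies in $[1-t,1]$ by stochastic dominance. Substituting $x=v(t)$ gives
\begin{equation}\label{eq:three-alg}
\int_0^\infty h(G)h(1-F)\,dx=\int\!\!\int_a^{1/2}\frac{h(\gamma(t))\,h(t)}{t^2}\,dt\,d\mu(a).
\end{equation}
We bound the benchmark in the same form. For $0<y\le u\le1/2$,
\[
y\,(v(y)-v(u))=\int y\left(\frac1{\max(y,a)}-\frac1u\right)^+d\mu(a)\le\int\left(1-\frac au\right)^+d\mu(a).
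\]
Maximizing over $y$ shows that, for $x=v(u)$,
\[
\rho(x)\le\int\!\!\int_a^{1/2}\frac a{t^2}\,\one\{x\le v(t)\}\,dt\,d\mu(a).
\]
This also holds for $x\ge v(0)$, where $\rho(x)=0$, and hence for all $x\ge0$. Since $\psi\ge c$ and $\rho$ is nonincreasing,
\begin{equation}\label{eq:three-opt}
\OPT_+\le\E\,\rho(c^+)\le\int\!\!\int_a^{1/2}\frac{a\,\gamma(t)}{t^2}\,dt\,d\mu(a).
\end{equation}

We claim that for $0<a\le t\le1/2$ and $\gamma\in[1-t,1]$,
\begin{equation}\label{eq:pointwise}
h(\gamma)h(t)-a\gamma\ge h(t)-a-2t^2(t-a).
\end{equation}
The left side is concave in $\gamma$ on $[1/2,1]$, so it suffices to check the two endpoints. The case $\gamma=1$ is immediate. At $\gamma=1-t$, the left side equals $h(t)-a-h(t)^2+at$. Here $at\ge2at^2$, and $h(t)^2=t^3\cdot t(3-2t)^2\le2t^3$ because $t(3-2t)^2$ increases to $2$ on $[0,1/2]$. This proves~\eqref{eq:pointwise}.

Finally, the right side of~\eqref{eq:pointwise}, divided by $t^2$, integrates to
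\[
\int_a^{1/2}\left(3-2t-\frac a{t^2}-2(t-a)\right)dt
=\left(\tfrac12-a\right)\left[\left(\tfrac52-a\right)-2-\left(\tfrac12-a\right)\right]=0.
\]
Thus~\eqref{eq:three-alg} is at least the right side of~\eqref{eq:three-opt}.
\end{proof}

For one additional pair, we use the regularity of both distributions on each half-line. We begin with the buyer. Let $K(x)=\int_x^\infty(1-F)^2$, and let $t^*=\Pr[\varphi>0]$, so that $R(t^*)=\rho(0)$.

\begin{lemma}\label{lem:K}
Suppose $R$ is concave and $F(0)\le1/2$. Then
\begin{enumerate}
\item[(i)] $K(x)\ge(1-F(x))\,\rho(x)$ for every $x$;
\item[(ii)] $K(0)\ge\int_0^{t^*}\max\bigl(\varphi(t)/2,\ \rho(0)\bigr)\,dt$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u=1-F(x)$. The quantile of the lower of two buyers has density $2t$, so
\[
K(x)=\int_0^12t\,(v(t)-x)^+\,dt=2\int_0^u(R(t)-xt)\,dt.
\]
The last integrand is concave and nonnegative on $[0,u]$, with maximum $\rho(x)$. This gives (i).

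For (ii), take $x=0$, so that $u\ge\max(1/2,t^*)$. Concavity gives $2\int_{t^*}^uR\ge(u-t^*)\rho(0)$. Integration by parts gives $2\int_0^{t^*}R=t^*\rho(0)+\int_0^{t^*}w$. Hence
\[
K(0)\ge u\rho(0)+\int_0^{t^*}w(t)\,dt=\int_0^{t^*}\bigl(u\varphi(t)+w(t)\bigr)\,dt.
\]
The integrand is at least $\varphi(t)/2$. It is also at least $t^*\varphi(t)+w(t)\ge R(t^*)$, because the tangent at $t$ lies above $R$.
\end{proof}

The seller's side reduces to an inequality about concave functions, proved in Appendix~\ref{app:concave}.

\begin{lemma}\label{lem:concave}
Let $r\ge1/2$. Let $S$ be continuous and concave on $[1/2,1]$, with $S(1/2)=1/2$, $S(b)\le b$ for all $b$, and $S(3/4)\ge3/4-3r$. Then
\[
\frac r4+\int_{1/2}^12(1-b)\,S(b)^+\,db\ge\frac7{24}\max S.
\]
\end{lemma}

\begin{theorem}\label{thm:two}
Suppose the instance is regular and $F$ stochastically dominates $G$. Then $\TR_1(2,2)\ge\frac7{24}\OPT$.
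\end{theorem}
\begin{proof}
Assume~\eqref{eq:origin}, and let $J=\int_0^\infty G^2(1-F)^2$. We must show $J\ge\frac7{24}\OPT_+$. Since $G(x)^2=\int_0^12b\,\one\{c(b)\le x\}\,db$ and $c(1/2)\le0$,
\[
J=\frac14K(0)+\int_{1/2}^12b\,K\bigl(c(b)^+\bigr)\,db.
\]
For $b\ge1/2$, stochastic dominance and~\eqref{eq:origin} give $1-F(c(b)^+)\ge1-b$. Also, $\rho(x)=\int_0^{t^*}(\varphi(t)-x)^+dt$ for $x\ge0$. Lemma~\ref{lem:K} therefore yields
\begin{equation}\label{eq:J}
J\ge\int_0^{t^*}\left[\frac14\max\left(\frac{\varphi(t)}2,\rho(0)\right)+\int_{1/2}^12b(1-b)\bigl(\varphi(t)-c(b)^+\bigr)^+db\right]dt.
\end{equation}

Fix $t<t^*$, and set
\[
V=\varphi(t)>0,\qquad r=\max\left(\frac12,\frac{\rho(0)}V\right),\qquad S(b)=b-\frac{C(b)^+}V.
\]
The function $S$ is concave on $[0,1]$ because $C^+$ is convex. It satisfies $S(b)\le b$, with equality for $b\le1/2$, so its maximum is attained in $[1/2,1]$. Moreover, $c(3/4)\le v(1/4)\le4\rho(0)$, which gives $S(3/4)\ge3/4-3r$. The bracket in~\eqref{eq:J} is $V$ times the left side of the inequality in Lemma~\ref{lem:concave}, so it is at least $\frac7{24}V\max S$.

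The derivative of $C^+$ is at most $\psi^+$. As $S$ is concave and $S(0)=0$,
\[
V\max S=\int_0^1\bigl(VS'(b)\bigr)^+db\ge\E(V-\psi^+)^+.
\]
Integrating over $t<t^*$ gives $J\ge\frac7{24}\E(\varphi-\psi^+)^+=\frac7{24}\OPT_+$.
\end{proof}

The distributions of Definition~\ref{def:D} show that this constant is exact.

\begin{theorem}\label{thm:two-ub}
For every $\delta>0$, there is an instance with $F=G$ doubly regular on which $\TR_1(2,2)<(\frac7{24}+\delta)\OPT$.
\end{theorem}
\begin{proof}
Take $F=G=D_\eps$ with $\alpha=\beta=1/2$. By Lemma~\ref{lem:D}(iv), $\liminf_{\eps\to0}\OPT\ge1/2$. The distribution is symmetric about zero, and for $x\ge0$ its upper tail is at most $T(x)=1/(2+4x)\le1/2$. Since $|dx|=dT/(4T^2)$,
\[
\TR_1(2,2)\le2\int_0^\infty T^2(1-T)^2\,dx=\frac12\int_0^{1/2}(1-T)^2\,dT=\frac7{48}.\qedhere
\]
\end{proof}

Combining the last two theorems with Lemma~\ref{lem:sample} gives the single-sample constants.

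\begin{corollary}\label{cor:sample}
Over regular instances in which $F$ stochastically dominates $G$, the infimum of the ratio of the single-sample mechanism's profit to $\OPT$ is $7/96$. Over instances with $F=G$ doubly regular, the infimum for the sorted version is $7/48$.
\end{corollary}

On the instances of Theorem~\ref{thm:two-ub}, the first-best gains-from-trade $\int F(1-F)$ tend to infinity while the profit stays bounded. So Corollary~\ref{cor:sample} cannot be obtained by comparing profit with the first best, as~\cite{HPS} do under MHR.

\paragraph{Efficiency of the single-sample mechanism}
The gains-from-trade of a mechanism are the expected value minus cost of the trades it makes. Its welfare is this quantity plus the seller's expected cost. The first best trades whenever the value exceeds the cost. Let
\[
\Gamma(f,g)=\frac{3g^2(1-f)^2+2f^3(1-f)+2g(1-g)^3}{12}.
\]
Under stochastic dominance alone, \cite{HPS} show that the single-sample mechanism obtains at least the fractions
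\begin{equation}\label{eq:eff}
\inf\frac{\Gamma(f,g)}{g(1-f)}\qquad\text{and}\qquad\inf\frac{1-g+\Gamma(f,g)}{1-fg}
\end{equation}
of the first-best gains-from-trade and welfare. The infima are over $0\le f\le g\le1$ with nonzero denominator. They evaluate these numerically as approximately $0.1254$ and $0.1321$, and prove upper bounds of $7/48$ and $1/6$. Appendix~\ref{app:eff} closes both gaps.

\begin{proposition}\label{prop:eff}
Over instances with nonnegative valuations in which $F$ stochastically dominates $G$, not necessarily regular, the worst-case ratios of the single-sample mechanism are exactly the two quantities in~\eqref{eq:eff}.
\end{proposition}

\section{Concluding Remarks}

Three questions remain. First, the upper bounds in Theorem~\ref{thm:two-ub} and Corollary~\ref{cor:sample} concern specific mechanisms. We do not know the best profit ratio of an arbitrary single-sample mechanism, or whether some other auction needs only one additional pair in bilateral trade. Second, for unequal recruitment our sufficient and necessary conditions differ by up to two traders. Third, Theorem~\ref{thm:impossible} relies on the capacity limit. A broker who may make more trades after recruiting could need fewer recruits.

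\appendix

\section{Preliminaries for Upper-Bound Proofs}\label{app:D}

\begin{proof}[Proof of Lemma~\ref{lem:D}]
Under $D$, the mass above a point $x\ge0$ is $\alpha^2/(\alpha+x)=\alpha/\sqrt{Y(x)}$. The mass below a point $x\le0$ is $\beta^2/(\beta-x)=\beta/\sqrt{Y(x)}$. On its support, $D_\eps$ has density $1/((1-2\eps)Y)$. Substituting into the definitions gives, at valuation $x$,
\[
\varphi=\begin{cases}-\alpha+\eps Y(x)&\text{if }x\ge0,\\ \beta-(1-\eps)Y(x)&\text{if }x\le0,\end{cases}
\qquad
\psi=\begin{cases}-\alpha+(1-\eps)Y(x)&\text{if }x\ge0,\\ \beta-\eps Y(x)&\text{if }x\le0.\end{cases}
\]
Both are continuous and increasing in $x$, so $D_\eps$ is doubly regular.

Part (i) follows from these formulas, since $Y\ge1$ everywhere, $Y\ge4$ for $x\ge\alpha$, and $\eps<\min(\alpha,\beta)/2\le1/4$. For (ii), the product of $\xi$ and the density equals $\eps/(1-2\eps)$ on $[0,\alpha^2/\eps-\alpha]$, and similarly for $\zeta$.

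The second claim of (iii) is the tail formula above. For the first, note that $\Pr[Y>y]\le1/\sqrt y$ under $D$, and hence $\Pr[Y>y]\le2/\sqrt y$ under $D_\eps$. Since $\psi\le Y$ and $-\varphi\le Y$, the same tail bound holds for $\psi$ and for $-\varphi$.

For (iv), let $X=\varphi_{(1)}$ and $X'=-\psi_{(1)}$. These are independent, and $\OPT_k(n,m)\ge\E(X+X')^+$. For any $L>4$,
\[
(X+X')^+\ge(X-L)^+\one\{X'\ge-L\}+(X'-L)^+\one\{X\ge-L\}.
\]
Each indicator has expectation at least $1-2/\sqrt L$. As $\eps\to0$, the variable $\xi\le\eps Y$ tends to zero in probability, while $\E\xi\to\alpha^2$. Hence $\Pr[\varphi\le L]\to1$ and
\[
\E(\varphi-L)^+=\E\xi-\E\min(\xi,\alpha+L)\to\alpha^2.
\]
Considering the events that exactly one buyer has $\varphi>L$, we get
\[
\E(X-L)^+\ge n\,\E(\varphi-L)^+\,\Pr[\varphi\le L]^{n-1}\to n\alpha^2.
\]
By reflection, $\liminf\E(X'-L)^+\ge m\beta^2$. Thus $\liminf\OPT_k(n,m)\ge(1-2/\sqrt L)(n\alpha^2+m\beta^2)$. Now let $L\to\infty$.
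\end{proof}

\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:order}, Remaining Case}\label{app:order}

By reflection, assume $A\le B$ and $A\le2k$. Condition~\eqref{eq:suff} reads
\begin{equation}\label{eq:AB}
\frac kB\le\frac{A-k-1}A.
\end{equation}
It implies $A\ge k+2$. It also implies $k/B\le(k-1)/(2k)$, and so $B>2k+1$.

Let $U\sim\mathrm{Beta}(A-k,k+1)$ and $U'\sim\mathrm{Beta}(k+1,B-k)$, with densities $\lambda$ and $\lambda'$. Then $v_{(k+1)}$ is distributed as $F^{-1}(U)\ge c(U)$, and $c_{(k+1)}$ is distributed as $c(U')$. The ratio $\lambda(b)/\lambda'(b)$ is proportional to $b^{A-2k-1}(1-b)^{2k+1-B}$. Both exponents are negative, so the ratio is strictly log-convex and tends to infinity at both ends of $(0,1)$. As both densities integrate to one, $\lambda<\lambda'$ holds exactly on an interval $(b_1,b_2)$ with $0<b_1<b_2<1$.

Let $\ell(b)=pb-q$ be the affine function that agrees with $C$ at $b_1$ and $b_2$. By convexity, $C\le\ell$ on $[b_1,b_2]$ and $C\ge\ell$ elsewhere. Thus $(C-\ell)(\lambda-\lambda')\ge0$ everywhere, and $C(0)=0$ gives $q\ge0$. Therefore
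\begin{align*}
\E[c(U)]-\E[c(U')]
&=\int_0^1\frac{C(b)}b\,(\lambda(b)-\lambda'(b))\,db
\ \ge\ \int_0^1\left(p-\frac qb\right)(\lambda(b)-\lambda'(b))\,db\\
&=q\left(\E\frac1{U'}-\E\frac1U\right)
=q\left(\frac Bk-\frac A{A-k-1}\right).
\end{align*}
This is nonnegative by~\eqref{eq:AB}.\qed

\subsection{Proof of Lemma~\ref{lem:concave}}\label{app:concave}

Suppose $S$ attains its maximum $\eta$ at $b^*=1/2+y$. Then $0\le y\le1/2$ and $1/2\le\eta\le1/2+y$. Put
\[
I_1=\int_{1/2}^{b^*}2(1-b)S(b)\,db-\frac7{24}\left(\eta-\frac12\right),\qquad
I_2=\int_{b^*}^12(1-b)S(b)^+\,db.
\]
Since $7/48-1/8=1/48$, the claim is equivalent to
\begin{equation}\label{eq:goal}
\frac{r-1/2}4+I_1+I_2\ge\frac1{48}.
\end{equation}

On $[1/2,b^*]$, the function $S$ lies above its chord. Replacing $S$ by the chord gives a lower bound on $I_1$ that is affine in $\eta$. At $\eta=1/2$, this bound equals $(y-y^2)/2\ge y/4$. At $\eta=1/2+y$, it equals
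\[
P(y)=\frac{5y}{24}-\frac{2y^3}3\le\frac y4.
\]
Hence $I_1\ge P(y)$. The function $P$ is concave on $[0,1/2]$, with $P(1/8)=19/768>1/48$ and $P(1/2)=1/48$. This proves~\eqref{eq:goal} for $y\ge1/8$.

Now let $y<1/8$, so that $I_1\ge19y/96$. On $[b^*,3/4]$, the function $S$ lies above the segment from $(b^*,1/2)$ to $(3/4,\,3/4-3r)$. This segment reaches zero at $b^*+\theta d$, where
\[
d=\frac{1-4y}{10},\qquad\theta=\frac5{12r-1}\in(0,1].
\]
The triangle under its positive part has area $\theta d/4$, and the first coordinate of its centroid is $b^*+\theta d/3\le b^*+1/30$. As the weight $2(1-b)$ is affine and decreasing,
\[
I_2\ge\theta Q,\qquad\text{where}\quad Q=\frac{1-4y}{40}\left(\frac{14}{15}-2y\right).
\]
We have $0\le Q\le1/40$ and $1-\theta\le\frac{12}5(r-\frac12)$, so $(1-\theta)Q\le(r-\frac12)/4$. Expanding the product gives $Q\ge(7-43y)/300$. The left side of~\eqref{eq:goal} is therefore at least
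\[
I_1+Q\ge\frac7{300}+\left(\frac{19}{96}-\frac{43}{300}\right)y\ge\frac7{300}>\frac1{48}.
\]
This completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:eff}}\label{app:eff}

We use the following formula from~\cite{HPS}. For bounded, absolutely continuous distributions on $[0,\infty)$, the gains-from-trade of the single-sample mechanism equal
\begin{align*}
&\frac14\int_0^\infty G^2(1-F)^2\,dx+\frac12\int_0^\infty G(q)^2\int_q^\infty(1-F(x))\,dx\,dF(q)\\
&\qquad+\frac12\int_0^\infty(1-F(p))^2\int_0^pG(x)\,dx\,dG(p).
\end{align*}
Fix $0\le f\le g\le1$ and a small $\delta>0$. Let $F$ and $G$ be uniform within each of four intervals, with the following masses:
\[
\begin{array}{c|cccc}
&[0,\delta]&[\delta,2\delta]&[1,1+\delta]&[1+\delta,1+2\delta]\\ \hline
F&f&0&g-f&1-g\\
G&f&g-f&0&1-g
\end{array}
\]
Then $F\le G$ everywhere, with equality on the first and last intervals, and $(F,G)=(f,g)$ on $[2\delta,1]$.

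As $\delta\to0$, the first term tends to $g^2(1-f)^2/4$. In the second term, values $q\ge1$ contribute $O(\delta)$. On the first interval $G=F$, so this term tends to $f^3(1-f)/6$. In the same way, the third term tends to $g(1-g)^3/6$. The gains-from-trade thus tend to $\Gamma(f,g)$.

The first-best gains-from-trade $\int G(1-F)$ tend to $g(1-f)$, and the seller's expected cost tends to $1-g$. Every value of either objective in~\eqref{eq:eff} is therefore a limit of ratios on actual instances. Together with the lower bounds of~\cite{HPS}, this proves the proposition.\qed

\end{document}
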